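# The cost of unknown principal components in varying coefficient partially functional linear regression with cusped errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we determine the minimax $L^2$ rates for the slope function and the varying coefficients in varying coefficient partially functional linear regression. The functional covariate is assumed to be Gaussian and independent of the scalar covariates. The error density is symmetric and unimodal, has a cusp of order $\nu\in(0,1/2)$ and has tails no lighter than exponential; an example is $f(x)\propto\exp(-|x|^\nu)$. The rates improve by a power of the sample size on those stated by Sun and Liu for the exponential squared loss. When the smoothness indices and $\nu$ are known, that loss attains them with a vanishing tuning parameter. The matching lower bounds show that, in contrast with the classical theory, not knowing the principal components can cost a power of the sample size. For sufficiently smooth parameters, this cost stops the slope rate from improving with smoothness, and it also slows the estimation of the varying coefficients. We find the exact order of the number of curves, with or without responses, that removes it.

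**Keywords:** exponential squared loss function, functional principal components, minimax lower bound, nonregular errors, unlabeled curves

**MSC 2020:** 62G05, 62G20, 62R10

## 1 Introduction

Regression on a random curve is commonly carried out in its functional principal component (FPC) basis, which has to be estimated. In the classical theory, this step does not affect the rate. Hall and Horowitz [1] proved their lower bound for the slope with a fixed covariance and attained it with estimated eigenfunctions. Knowledge of the covariance therefore cannot improve their rate.

We study the varying coefficient partially functional linear regression model (VCPFLRM) of Peng et al. [2],

$$Y=Z^\top\beta(U)+\int_0^1\alpha(t)X(t)\,dt+\varepsilon ,\tag{1}$$

where $Z\in\mathbb R^p$, $U\in[0,1]$ and $X$ is a centered random element of $L^2[0,1]$. Suppose that $\beta$ has smoothness $r$, the eigenvalues of $X$ decay like $j^{-a}$, and the FPC coefficients of $\alpha$ are $O(j^{-b})$. Sun and Liu [3] fitted (1) with the exponential squared loss (ESL) $1-\exp(-t^2/h)$ of Wang et al. [4]. For the squared errors of both components, they gave the bound

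$$O_p\big(n^{-2r/(2r+1)}+n^{-(2b-1)/(a+2b)}\big),\tag{2}$$

and they remarked that each component affects the rate of their estimator of the other.

The two terms in (2) are the familiar rates for normal errors. The conditions of [3], however, also admit heavy-tailed densities such as $f(x)\propto\exp(-|x|^\nu)$ with $0<\nu<1/2$. These have infinite Fisher information, and their location can be estimated at the rate $n^{-1/\kappa}$, where $\kappa=1+2\nu$ [5,6].

Our purpose is to find how far (2) can be improved for such errors. We take $X$ to be Gaussian and independent of $(Z,U)$, as in the simulations of [3]. Put

$$d=\max\Big\{\frac1r,\ \frac2{a+2b-1},\ \frac{2-\kappa}{2a}\Big\},\qquad N=n^{(2+d)/(\kappa+d)}.\tag{3}$$

Under the conditions of Section 3, we prove that the minimax squared errors are of the exact orders

$$N^{-\frac{2b-1}{a+2b}}+N^{-\frac{a-1}{2a}}\,n^{-\frac{a+1}{2a}}\quad\text{for }\alpha,\qquad\qquad N^{-\frac{2r}{2r+1}}\quad\text{for }\beta.\tag{4}$$

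The last entry of $d$ and the second term of the slope rate are caused by the unknown eigenfunctions, and both disappear when the covariance is known. They dominate when $b$ and $r$ are large, even if $\alpha$ is known to lie in the span of the first two eigenfunctions. More generally, we obtain the rates for any number of additional curves without responses. This is a natural setting in spectrometry, where curves are cheaper than chemical assays.

Fast rates under irregular errors are known in nonparametric regression; see [7–9]. The closest precedent for the effective sample size $N$ is the work of Reiß and Selk [10]. Their rate $n^{-(r+1/2)/(r+1)}$ for a linear functional under one-sided errors is formally $N^{-1/2}$ with $\kappa=1$ and $d=1/r$. These papers have no unknown FPC basis. For Gaussian errors, Guo et al. [11] showed that the two components of a semi-functional linear model do not affect each other's prediction rates. In (4), by contrast, the rate of either component can depend on the smoothness of the other. Additional terms in functional regression rates also arise from discrete sampling of the curves [12], but our curves are observed completely.

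Section 2 describes the estimator and Section 3 states the results. Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation procedure

We observe $n$ independent copies of $(Y,Z,U,X)$ and $\bar n-n\ge0$ further independent copies of $X$. The value $\bar n=\infty$ means that the covariance operator $K$ of $X$ is known. Write

$$K=\sum_j\lambda_j\,\phi_j\otimes\phi_j,\qquad \alpha=\sum_j\gamma_j\phi_j,\qquad \|v\|_K^2=\langle Kv,v\rangle,$$

where $\{\phi_j\}$ is an orthonormal basis of $L^2[0,1]$.

Let $\hat K$ be the average of $X_i\otimes X_i$ over the first $\lceil n/2\rceil$ observations and all additional curves, with $\hat K=K$ if $\bar n=\infty$. Let $\hat S$ be the span of its $m$ leading eigenfunctions. With the constant $L$ of Section 3, put $\mathcal A=\{v\in\hat S:\|v\|\le2L\}$. Divide $[0,1]$ into $k$ equal cells. Let $\mathcal B$ consist of the $\mathbb R^p$-valued functions whose coordinates are bounded by $2L$ and are polynomials of degree less than $r$ on each cell.

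For a batch $I$ of observations, the ESL criterion with $h=2\sigma^2$ is

$$Q_{I,\sigma}(\alpha',\beta')=\sum_{i\in I}\exp\Big\{-\frac{(Y_i-Z_i^\top\beta'(U_i)-\langle\alpha',X_i\rangle)^2}{2\sigma^2}\Big\}.$$

We alternate between the components while decreasing $h$, in the spirit of graduated nonconvexity [13]. Let $\sigma_j=2^j\sigma_0$, and let $J$ be the first index with $\sigma_J\ge2L^2$. From the unused observations, form disjoint batches $I_j,I_j'$ of size $n_j=\lfloor2^{-j-3}n\rfloor$, for $0\le j\le J$.

**Step 1.** Set $\hat\alpha=0$.

**Step 2.** For $j=J,J-1,\dots,0$, let $\hat\beta$ maximize $Q_{I_j,\sigma_j}(\hat\alpha,\cdot)$ over $\mathcal B$, and then let $\hat\alpha$ maximize $Q_{I'_j,\sigma_j}(\cdot,\hat\beta)$ over $\mathcal A$.

**Step 3.** Return the last pair $(\hat\alpha,\hat\beta)$.

## 3 Theoretical results

The letters $c,C$ denote positive constants that do not depend on $n$, $\bar n$ or $(K,\alpha,\beta)$, and $x\asymp y$ means $c\le x/y\le C$. Fix $a>1$, $b>a/2+1$, $r>0$, $0<\nu<1/2$ and $L\ge2^{a+b}$. Put $s=a+2b>4$ and $\kappa=1+2\nu\in(1,2)$. We use the following conditions.

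**(C1)** $X$, $(Z,U)$ and $\varepsilon$ are mutually independent, and $X$ is centered Gaussian.

**(C2)** For all $j\ge1$, $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$, $\lambda_j-\lambda_{j+1}\ge L^{-1}j^{-a-1}$ and $|\gamma_j|\le Lj^{-b}$.

**(C3)** Each coordinate of $\beta$ has Hölder norm of order $r$ at most $L$.

**(C4)** The density of $U$ is bounded away from zero and infinity on $[0,1]$. Moreover, $E(ZZ^\top\mid U)\succeq cI$, $E(e^{c\|Z\|}\mid U)\le C$, and the first coordinate of $Z$ satisfies $E|Z_1|^{\kappa-2}<\infty$.

**(C5)** The error density $f$ is positive, even and continuous. It is continuously differentiable on $(0,\infty)$, with

$$0\le-f'(x)/f(x)\le C(1+x^{\nu-1})\quad(x>0),\qquad -f'(x)\ge cx^{\nu-1}\quad(0<x\le1).$$

Condition (C2) is that of [1,3]. The last part of (C4) holds if $Z_1=1$ or if $Z_1$ has a bounded density. Condition (C5) requires no moment of $\varepsilon$.

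Fix the laws of $(Z,U)$ and $\varepsilon$, and let $\mathcal P$ be the set of all $(K,\alpha,\beta)$ satisfying (C2) and (C3). Define

$$\delta_1=n^{-\frac r{\kappa r+1}},\qquad\delta_2=n^{-\frac{s-1}{\kappa(s-1)+2}},\qquad\delta_3=(n^{2a-1}\bar n)^{-\frac1{\kappa(2a-1)+2}},$$

and put $\delta=\max(\delta_1,\delta_2,\delta_3)$ and $N=n\delta^{\kappa-2}$. The rates are

$$\rho_\alpha=N^{-\frac{2b-1}s}+N^{-\frac{a-1}{2a}}\,\bar n^{-\frac{a+1}{2a}},\qquad\rho_\beta=N^{-\frac{2r}{2r+1}}.$$

In the following statements, $\bar n\in[n,\infty]$ may depend on $n$ in any way.

**Theorem 1.** *Under (C1)–(C5), there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde\alpha}\sup_{\mathcal P}P\big(\|\tilde\alpha-\alpha\|^2\ge c\rho_\alpha\big)\ge\frac18,\qquad\inf_{\tilde\beta}\sup_{\mathcal P}P\big(\|\tilde\beta-\beta\|^2\ge c\rho_\beta\big)\ge\frac18 .$$

*The infima are over all estimators, including those that know $f$, the law of $(Z,U)$ and the eigenvalues of $K$.*

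**Theorem 2.** *Under (C1)–(C5), take*

$$k=\lceil N^{1/(2r+1)}\rceil,\qquad m=\big\lceil\max\{N^{1/s},(N/\bar n)^{1/(2a)}\}\big\rceil,\qquad\sigma_0=A\delta,\tag{5}$$

*where $A$ is a sufficiently large constant. Then there is $C$ such that*

$$\sup_{\mathcal P}P\big(\|\hat\alpha-\alpha\|^2>C\rho_\alpha\ \text{ or }\ \|\hat\beta-\beta\|^2>C\rho_\beta\big)\to0 .$$

**Corollary 1.** *Under (C1)–(C5) with $\bar n=n$, the minimax rates are given by (3) and (4). If, in addition, $\min\{r,(s-1)/2\}>2a/(2-\kappa)$, then*

$$\rho_\alpha\asymp n^{-1-\frac{(a-1)(2-\kappa)}{2a\kappa+2-\kappa}},$$

*which depends on neither $b$ nor $r$. In this case, both $\rho_\alpha$ and $\rho_\beta$ exceed their values for known $K$ by a power of $n$. Both lower bounds then also hold on the subclass where $\alpha\in\operatorname{span}(\phi_1,\phi_2)$.*

**Corollary 2.** *Under (C1)–(C5), let $N_\infty$ be the value of $N$ for $\bar n=\infty$. The slope can be estimated at the same rate as with known $K$ if and only if $\bar n\ge cN_\infty^{(2b-a)/(2b+a)}$ for some $c>0$. This many curves also suffice for $\beta$.*

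**Remark 1.** Since $N/n$ is at least a positive power of $n$, both rates are polynomially faster than (2). For fixed $a$, $r$ and $\nu$, the threshold in Corollary 2 exceeds $n$ by a power of $n$ once $b$ is large.

**Remark 2.** The rates can be read informally as follows. The regression function can be learned only to accuracy $\delta$, and the remaining error blurs the cusp. Each response then carries information of order $\delta^{\kappa-2}$, so the responses determine the $j$th coordinate of $\alpha$ with variance $(N\lambda_j)^{-1}$. The curves determine the $j$th coordinate of a leading eigenfunction with variance $\lambda_j/\bar n$. Summing the smaller of the two variances over $j$ gives the second term of $\rho_\alpha$. The unresolved part of the eigenfunction itself blurs the cusp, which produces $\delta_3$ and affects $\beta$.

## 4 An example

The simulations in [3] use curves built from the expansion of Brownian motion, a slope in the span of two eigenfunctions, and analytic coefficient functions. This suggests $a=2$ with large $b$ and $r$. Take $f(x)\propto\exp(-|x|^{1/4})$ and $\bar n=n$. Table 1 lists the exponents $e$ for which the squared errors are of order $n^{-e}$.

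**Table 1:** Rate exponents for $a=2$ and $\nu=1/4$

| $(b,r)$ | Bound (2) | $\alpha$ | $\beta$ | $\alpha$, $K$ known | $\beta$, $K$ known |
|---|---|---|---|---|---|
| (3, 3) | 0.625 | 0.795 | 1.091 | 0.795 | 1.091 |
| (3, 10) | 0.625 | 0.800 | 1.219 | 0.800 | 1.219 |
| (10, 3) | 0.857 | 1.068 | 1.091 | 1.099 | 1.091 |
| (10, 10) | 0.864 | 1.077 | 1.245 | 1.134 | 1.250 |
| $b,r\to\infty$ | 1 | 14/13 | 17/13 | 4/3 | 4/3 |

With known eigenfunctions, both exponents approach the value $4/3$ of the location problem. With unknown eigenfunctions, no amount of smoothness takes the slope beyond $n^{-14/13}$.

## 5 Concluding remarks

For cusped errors and independent Gaussian curves, we have obtained the exact minimax rates in the VCPFLRM, including the cost of the unknown FPC basis. Theorem 1 extends to every larger class of designs, whereas the proof of Theorem 2 uses both independence and Gaussianity. Our estimator requires $a,b,r,\nu,L$ and a large enough constant $A$, and it is defined through global maximizers. Adaptive tuning and efficient computation are not treated here.

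## References

[1] P. Hall and J. Horowitz, *Methodology and convergence rates for functional linear regression*, Ann. Statist. **35** (2007), 70–91.

[2] Q. Peng, J. Zhou, and N. Tang, *Varying coefficient partially functional linear regression models*, Statist. Papers **57** (2016), 827–841.

[3] J. Sun and W. Liu, *Robust estimation for varying coefficient partially functional linear regression models based on exponential squared loss function*, Open Math. **20** (2022), DOI: 10.1515/math-2022-0501.

[4] X. Wang, Y. Jiang, M. Huang, and H. Zhang, *Robust variable selection with exponential squared loss*, J. Amer. Statist. Assoc. **108** (2013), 632–643.

[5] B. L. S. Prakasa Rao, *Estimation of the location of the cusp of a continuous density*, Ann. Math. Statist. **39** (1968), 76–87.

[6] I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

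[7] P. Hall and I. Van Keilegom, *Nonparametric "regression" when errors are positioned at end-points*, Bernoulli **15** (2009), 614–633.

[8] M. Jirak, A. Meister, and M. Reiß, *Adaptive function estimation in nonparametric regression with one-sided errors*, Ann. Statist. **42** (2014), 1970–2002.

[9] Y. Baraud, L. Birgé, and M. Sart, *A new method for estimation and model selection: ρ-estimation*, Invent. Math. **207** (2017), 425–517.

[10] M. Reiß and L. Selk, *Efficient estimation of functionals in nonparametric boundary models*, Bernoulli **23** (2017), 1022–1055.

[11] K. Guo, J. Fan, and L. Zhu, *Optimal prediction for kernel-based semi-functional linear regression*, arXiv:2110.15536.

[12] S. Yan and F. Yao, *Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality*, arXiv:2608.25468.

[13] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, Cambridge, 1987.

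[14] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[16] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist. **28** (2000), 1302–1338.

[17] A. Birnbaum, I. Johnstone, B. Nadler, and D. Paul, *Minimax bounds for sparse PCA with noisy high-dimensional data*, Ann. Statist. **41** (2013), 1055–1084.

[18] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math. **7** (2007), 331–368.

## Appendix

### A.1 Preliminaries

Throughout, $n$ is large, $k$ and $m$ are given by (5), and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three standard results.

- *Assouad's lemma* [14, Theorem 2.12]. Let $P_\theta$, $\theta\in\{-1,1\}^q$, satisfy $H(P_\theta,P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator has, for some $\theta$, at least $q/4$ wrong signs in expectation. Hence it has at least $q/8$ wrong signs with probability at least $1/8$.
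- *Bernstein's inequality* [15, Theorem 2.10]. If $E|\xi|^j\le\sigma j!\,u^j$ for all $j\ge2$, the mean of $n'$ independent copies of $\xi$ is within $2u\sqrt{\sigma x/n'}+ux/n'$ of $E\xi$ with probability at least $1-2e^{-x}$.
- *The chi-square bound* [16, Lemma 1]. For independent standard normal $g_l$ and weights $w_l\in[0,1]$, we have $|\sum w_l(g_l^2-1)|\le2(x\sum w_l)^{1/2}+2x$ with probability at least $1-2e^{-x}$.

For any $\delta>0$, put $N=n\delta^{\kappa-2}$ and $D=n\delta^\kappa=N\delta^2$. Direct substitution gives

$$N^{\frac1{2r+1}}\le D\iff\delta\ge\delta_1,\qquad N^{\frac1s}\le D\iff\delta\ge\delta_2,\qquad(N/\bar n)^{\frac1{2a}}\le D\iff\delta\ge\delta_3,\tag{A1}$$

and the cases of equality correspond. For our choice of $\delta$, it follows that $k,m\le\lceil D\rceil\le n$. Also $\rho_\alpha\asymp m^{a+1}/N$ and $\rho_\beta\asymp k/N$. Since $n^{-1/\kappa}\le\delta\le n^{-c}$, we have $n\le N\le n^2$. As $s>4$ and $a>1$, this gives $m^2/n\to0$.

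Let $f_\sigma$ be the convolution of $f$ with the $N(0,\sigma^2)$ density. It is even and nonincreasing on $[0,\infty)$. Put $\ell(x)=\min(x^2,|x|^\nu)$.

**Lemma 1.** *Under (C5), the following statements hold.*

*(i) $\chi^2(t):=\int\{f(x+t)-f(x)\}^2/f(x)\,dx\le C|t|^\kappa e^{C|t|}$.*

*(ii) For $\sigma$ in a bounded interval and all $t$,*

$$|f_\sigma''(t)|\le C\sigma^{\nu-2},\qquad f_\sigma''(t)\le-c\sigma^{\nu-2}+C\sigma^{\nu-4}t^2 .$$

*If $t$ also lies in a bounded interval, then $f_\sigma(0)-f_\sigma(t)\ge c\sigma^\nu\ell(t/\sigma)$.*

*(iii) There is a measure $\Xi$ on $\mathbb R$ such that $\int\min(1,|t\omega|^{-\kappa})\,\Xi(d\omega)\le C|t|^{\kappa-2}$ for all $t\ne0$ and the following holds. If $V$ is independent of $\varepsilon$, satisfies $|V|\le B$ and has characteristic function $\varphi$, then the density $g$ of $\varepsilon+V$ satisfies*

$$\int\frac{(g')^2}g\le C+Ce^{CB}\int|\varphi|^2\,d\Xi .$$

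**Proof.** (i) Integrating (C5) gives $|\log f(x+t)-\log f(x)|\le C(|t|^\nu+|t|)$, which settles the case $|t|>1$. For $|t|\le1$, the quantity $|f(x+t)/f(x)-1|$ is at most $C|t|^\nu$ when $|x|\le2|t|$, and at most $C|t|(1+|x|^{\nu-1})$ otherwise. Square and integrate against $f$, using $\nu<1/2$.

(ii) The function $f$ is Hölder of order $\nu$ on $\mathbb R$. Hence $\|f_\sigma-f\|_\infty\le C\sigma^\nu$ and $\|f_\sigma^{(l)}\|_\infty\le C\sigma^{\nu-l}$ for $l=2,4$. For $\xi\sim N(0,\sigma^2)$, (C5) gives

$$f_\sigma''(0)=\sigma^{-2}E\{\xi f'(\xi)\}\le-c\sigma^{\nu-2}.$$

Since $f_\sigma'''(0)=0$, the bounds on $f_\sigma''$ follow. They give the last claim for $|t|\le c'\sigma$, with $c'$ small. For $|t|\ge C'\sigma$, with $C'$ large, use $f_\sigma(0)-f_\sigma(t)\ge c|t|^\nu-C\sigma^\nu$. Monotonicity covers the intermediate range.

(iii) Put $u=f'1_{[-1,1]}$ and $\Xi(d\omega)=|\hat u(\omega)|^2d\omega$, where $\hat u$ is the Fourier transform. Since $|f'-u|\le Cf$, we have $|g'(x)-Eu(x-V)|\le Cg(x)$. The function $Eu(x-V)$ vanishes for $|x|>1+B$, and $g(x)\ge ce^{-CB}$ for $|x|\le1+B$. Plancherel's identity gives the information bound.

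For $R>0$, split $u$ at $|x|=1/R$. The inner part has $L^1$ norm at most $CR^{-\nu}$, and the outer part has squared $L^2$ norm at most $CR^{1-2\nu}$. Thus $\Xi([-R,R])\le CR^{2-\kappa}$. The stated integral is therefore at most $C\sum_{j\ge0}(2^j/|t|)^{2-\kappa}2^{-j\kappa}$, and this sum converges because $\kappa>1$. □

### A.2 Proof of Theorem 1

Fix an orthonormal basis $\{e_j\}$ and put $K_0=\sum j^{-a}e_j\otimes e_j$. Let $X^{(1)}$ and $X^{(2)}$ be the projections of $X$ on the odd and even coordinates. In all our constructions, the three blocks $(Z,U)$, $X^{(1)}$ and $X^{(2)}$ are independent. One block carries a random nuisance parameter, and another carries the parameter to be estimated. An unused block has coefficient zero, and an unused half of $X$ keeps the covariance $K_0$.

For $i\in\{1,2\}$ and $M\le n$, let $\mathcal J$ be the set of the $M$ indices in $(2M,4M]$ with the parity of $i$. For $w\in\operatorname{span}\{e_j:j\in\mathcal J\}$, let $O_w$ be the rotation in the plane of $e_i$ and $w$ that sends $e_i$ to $(e_i+w)/\|e_i+w\|$. Perturbations of this type are familiar from lower bounds for principal components [17]. Let $G_w$ be the law of $X^{(i)}$ under $K_w=O_wK_0O_w^*$, and put $\Lambda_w=dG_w/dG_0$.

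**Lemma 2.** *Suppose that $M^a\|w\|^2$ and $M^a\|w'\|^2$ are below a sufficiently small constant. Then $H^2(G_w,G_{w'})\le CM^a\|w-w'\|^2$. Moreover, $\Lambda_w\Lambda_{w'}\,dG_0$ equals a centered Gaussian law with covariance between $K_0/2$ and $2K_0$, multiplied by a factor of at most $\exp\{CM^a(\|w\|^2+\|w'\|^2)\}$.*

**Proof.** We may work on the span of $e_i$ and $\{e_j:j\in\mathcal J\}$. We have $O_w=\exp(\tilde w\otimes e_i-e_i\otimes\tilde w)$, where $\tilde w=w\arctan\|w\|/\|w\|$ is a 1-Lipschitz function of $w$. On skew-symmetric matrices, the exponential is 1-Lipschitz in the Hilbert–Schmidt norm. Thus $F_w=K_0^{-1/2}O_wK_0^{1/2}$ satisfies $F_0=I$ and

$$\|F_w-F_{w'}\|_{\rm HS}\le CM^{a/2}\|w-w'\|.$$

The same bound follows for the standardized covariances $\Sigma_w=F_wF_w^\top$, which are therefore close to $I$. The Gaussian Kullback–Leibler formula gives $H^2\le C\|\Sigma_w-\Sigma_{w'}\|_{\rm HS}^2$, proving the first claim.

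The measure in the second claim has standardized precision matrix $\Sigma_w^{-1}+\Sigma_{w'}^{-1}-I$, which is close to $I$. Its mass is bounded by the Cauchy–Schwarz inequality and the identity $\int\Lambda_w^2\,dG_0=\det\{I-(\Sigma_w-I)^2\}^{-1/2}$. □

We use two families on $X^{(i)}$. Both are indexed by the cube $\{w=\sum_{j\in\mathcal J}w_je_j:|w_j|\le t\}$.

- **(S)** The covariance is $K_0$, the slope is $w$, and $t=c_*M^{-b}$.
- **(R)** The covariance is $K_w$, the slope is $e_i+w$, and $t=c_*M^{-a/2}\bar n^{-1/2}$. This family is used only when $\bar n<\infty$.

In (R), $M^a\|w\|^2\le c_*^2M/\bar n\le c_*^2$, so Lemma 2 applies for small $c_*$. The slope in (R) is a multiple of the $i$th eigenfunction of $K_w$, with coefficient at most $\sqrt2\le L2^{-b}$. The eigenvalues are always $j^{-a}$. Hence, for small $c_*$, any combination of these families on the two halves satisfies (C2). In (R), we subtract the observable term $\langle e_i,X\rangle$ from $Y$. The contribution to the response is then $\langle w,X\rangle$ in both families.

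*The nuisance prior.* Put $M=\lceil D\rceil$, which tends to infinity, and fix a small $c_1>0$. We choose the nuisance block $W$, the parameter $\eta$ and the contribution $\mu_\eta(W)$ according to one of three cases.

- **Case 1: $\delta=\delta_1$.** Take $W=(Z,U)$ and $\mu_\eta(W)=Z_1\beta_1(U)$, where $\beta_1(u)=c_1\delta\sum_{l=0}^M\eta_l\psi(Mu-l)$. Here $\psi$ is smooth with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$, and the $\eta_l$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Since $\delta\asymp M^{-r}$, (C3) holds.
- **Case 2: $\delta=\delta_2$.** Take $W=X^{(1)}$ and family (S), with $c_*=c_1$ and $\eta=w$ uniform on the cube.
- **Case 3: $\delta=\delta_3$.** Do the same with family (R).

In Cases 2 and 3, (A1) gives $M^{1-a}t^2\asymp\delta^2$.

Let $S_i=\mu_\eta(W_i)+\varepsilon_i$ for $i\le n$. Let $\mathbf W$ contain $W_1,\dots,W_n$ and, in Case 3, the odd halves of the additional curves. In the other cases, these halves carry no information. Write $g(\cdot\mid\mathbf W)$ for the conditional density of $S=(S_1,\dots,S_n)$, with $\eta$ integrated out.

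**Lemma 3.** *In all three cases, $\mathcal I:=E\{\partial_n\log g(S\mid\mathbf W)\}^2\le C\delta^{\kappa-2}$.*

**Proof.** Let $\mathcal D$ be $(\mathbf W,S)$ with $(W_n,S_n)$ removed. Let $\varphi$ be the conditional characteristic function of $V=\mu_\eta(W_n)$ given $(\mathcal D,W_n)$. The number $\mathcal I$ is the expected Fisher information of the conditional law of $\varepsilon_n+V$. If $|V|\le B$, where $B$ is a function of $W_n$, Lemma 1(iii) gives

$$\mathcal I\le C+C\int E\{e^{CB}|\varphi(\omega)|^2\}\,\Xi(d\omega).\tag{A2}$$

*Case 1.* Condition on $W_n=(z,u)$, which is independent of $(\eta,\mathcal D)$. Choose $l$ with $\psi(Mu-l)=1$. Adding $v=\pi/(c_1\delta z_1\omega)$ to $\eta_l$ changes the sign of $e^{\mathrm i\omega V}$.

Let $q(\eta,\mathcal D)$ be the joint density, and let $q_v$ be its translate by $v$ in $\eta_l$. They have the same marginal $q(\mathcal D)$. Therefore

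$$2|\varphi(\omega)|\,q(\mathcal D)\le\int|q-q_v|\,d\eta\le2\Big\{q(\mathcal D)\int(\sqrt q-\sqrt{q_v})^2d\eta\Big\}^{1/2},$$

and so $E(|\varphi(\omega)|^2\mid W_n)\le H^2(q,q_v)$. The prior of $\eta_l$ has finite Fisher information. For $|v|\le1$, Lemma 1(i) and (C4) thus give

$$H^2(q,q_v)\le Cv^2+2nE\chi^2\{c_1\delta vZ_1\psi(MU-l)\}\le Cv^2+CnM^{-1}|\delta v|^\kappa\le C|v|^\kappa .$$

Hence $E(|\varphi(\omega)|^2\mid W_n)\le C\min(1,|\delta z_1\omega|^{-\kappa})$. With $B=C\delta|z_1|$, (A2) and (C4) yield

$$\mathcal I\le C+C\delta^{\kappa-2}E\big(e^{C\delta|Z_1|}|Z_1|^{\kappa-2}\big)\le C\delta^{\kappa-2}.$$

*Cases 2 and 3.* In Case 2, read $\Lambda_w$ as $1$. Let $P_w$ be the law of $\mathcal D$ given $w$. Since $\|w\|_{K_0}\le C\delta$, Lemmas 1(i) and 2 give

$$\int\Big(\frac{dP_w}{dP_0}\Big)^2dP_0\le e^{CM}(1+C\delta^\kappa)^n\le e^{C'M}.\tag{A3}$$

Here, in Case 3, each of the $\bar n-1$ curves contributes a factor of at most $e^{CM/\bar n}$.

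Let $\Pi_{\mathcal D}$ be the posterior law of $w$. Given $\mathcal D$, draw $w'$ from $\Pi_{\mathcal D}$ independently of $w$. The event $\|w-w'\|_{K_0}\le y\delta$ implies $\|w-w'\|\le Cyt\sqrt M$. If $\mathcal D$ were drawn from $P_0$ independently of $w$, comparing the volumes of the ball and the cube would bound its probability by $(Cy)^M$. By (A3) and the Cauchy–Schwarz inequality, its true probability satisfies

$$P(\|w-w'\|_{K_0}\le y\delta)\le\min\{1,(Cy)^{M/2}\}\le(Cy)^8\qquad(y>0),\tag{A4}$$

as soon as $M\ge16$.

Given $\mathcal D$, the density of $W_n$ with respect to $G_0$ is $\int\Lambda_w\,\Pi_{\mathcal D}(dw)$. Bayes' formula, the Cauchy–Schwarz inequality, Lemma 2 and (A4) now give

$$\begin{aligned}E|\varphi(\omega)|&=E\int\Big|\int e^{\mathrm i\omega\langle w,x\rangle}\Lambda_w(x)\,\Pi_{\mathcal D}(dw)\Big|\,G_0(dx)\\&\le\Big\{E\int e^{\mathrm i\omega\langle w-w',x\rangle}\Lambda_w(x)\Lambda_{w'}(x)\,G_0(dx)\Big\}^{1/2}\\&\le C\big\{E\exp(-\omega^2\|w-w'\|_{K_0}^2/4)\big\}^{1/2}\le C|\delta\omega|^{-4}.\end{aligned}$$

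Take $B=t\sum_{j\in\mathcal J}|\langle e_j,W_n\rangle|$. Given $w$, each $\langle e_j,W_n\rangle$ is centered normal with variance at most $2M^{-a}$. Since $t^2M^{2-a}\le1$, Jensen's inequality shows that $Ee^{2CB}$ is bounded. As $|\varphi|\le1$,

$$E\{e^{CB}|\varphi(\omega)|^2\}\le C\{E|\varphi(\omega)|\}^{1/2}\le C\min(1,|\delta\omega|^{-\kappa}).$$

Substitution in (A2) completes the proof. □

**Lemma 4.** *Let $T$ be a block other than $W$. Consider two experiments with the above nuisance prior. In the first, $T$ has law $G$ and $Y_i=\mu(T_i)+S_i$. In the second, $T$ has law $G'$ and $Y_i=\mu'(T_i)+S_i$. If $\int(\mu-\mu')\,dG=0$, the Hellinger distance between the two laws of the data is at most*

$$\sqrt{\bar n}\,H(G,G')+C\Big\{N\int(\mu-\mu')^2dG\Big\}^{1/2},$$

*where the first term is omitted if $G=G'$.*

**Proof.** Passing from $(G,\mu')$ to $(G',\mu')$ changes only the law of at most $\bar n$ independent covariates. This gives the first term.

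Given all covariates, passing from $(G,\mu)$ to $(G,\mu')$ translates $g=g(\cdot\mid\mathbf W)$ by the vector with entries $v_i=(\mu'-\mu)(T_i)$. The density $g$ is positive, continuous and weakly differentiable. By exchangeability and Lemma 3, $E\|\partial_i\sqrt g\|^2=\mathcal I/4<\infty$ for every $i\le n$. Hence, almost surely,

$$\|\sqrt g(\cdot-v)-\sqrt g\|^2\le\|v^\top\nabla\sqrt g\|^2 .$$

The $v_i$ are centered, independent of one another and independent of $\mathbf W$. The cross terms therefore vanish in expectation, and the right side has mean $n\mathcal I\,Ev_1^2/4\le CN\,Ev_1^2$. □

*The slope.* On $T=X^{(2)}$, use family (S) if $N^{1/s}>(N/\bar n)^{1/(2a)}$, and family (R) otherwise. Take dimension $m$ and a small constant $c_*=c_2$, and restrict $w$ to the vertices $w_j=\pm t$. In either case, $t^2\asymp c_2^2m^a/N$.

For neighboring vertices, $\langle w-w',X\rangle$ is centered with variance at most $Ct^2m^{-a}\le Cc_2^2/N$. In family (R), Lemma 2 also gives $\bar nH^2(G_w,G_{w'})\le C\bar nm^at^2=Cc_2^2$. By Lemma 4, neighboring laws are within Hellinger distance $1/2$ when $c_2$ is small.

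Whatever the nuisance parameter, $\langle\alpha,e_j\rangle=w_j$ for these $m$ indices. Each wrong sign of $\langle\tilde\alpha,e_j\rangle$ thus contributes at least $t^2$ to the squared error. By Assouad's lemma, for some vertex the squared error is at least $mt^2/8\ge c\rho_\alpha$ with probability at least $1/8$. This probability is an average over the nuisance prior, so the supremum over $\mathcal P$ is at least as large.

*The varying coefficients.* Place two disjoint copies of a fixed smooth bump, scaled to width $1/(2k)$, in each of the $k$ cells. In cell $l$, choose a linear combination $\psi_l$ of the two, with a unit coefficient vector, such that $E\{Z_1\psi_l(U)\}=0$. Let

$$\beta_1=c_2k^{-r}\sum_{l=1}^k\theta_l\psi_l,\qquad\theta\in\{-1,1\}^k,$$

and let the other coordinates of $\beta$ vanish. For small $c_2$, (C3) holds.

In Cases 2 and 3, apply Lemma 4 with $T=(Z,U)$. Neighboring laws have $H^2\le Cc_2^2Nk^{-2r-1}\le Cc_2^2$. In Case 1, use no nuisance prior and set $\alpha=0$. Then $k\ge n^{1/(\kappa r+1)}$, and Lemma 1(i) gives $H^2\le Cc_2^\kappa nk^{-\kappa r-1}\le Cc_2^\kappa$.

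Each wrong sign of $\int\tilde\beta_1\psi_l$ contributes at least $ck^{-2r-1}$ to the squared error. Assouad's lemma gives the lower bound $ck^{-2r}\asymp\rho_\beta$. This proves Theorem 1. □

### A.3 Proof of Theorem 2

Let $\alpha^*$ be the orthogonal projection of $\alpha$ on $\hat S$.

**Lemma 5.** *With probability tending to one uniformly over $\mathcal P$, we have $\|v\|^2\le Cm^a\|v\|_K^2$ for all $v\in\hat S$, and*

$$\|\alpha-\alpha^*\|^2\le Cm^{a+1}/N,\qquad\|\alpha-\alpha^*\|_K^2\le Cm/N .$$

**Proof.** For $\bar n=\infty$, this follows from (C2). Otherwise, $\hat K$ uses $n'\ge\bar n/2$ curves. Following the regularized standardization of [18], put

$$\Gamma=(K+\lambda_m)^{-1/2}(\hat K-K)(K+\lambda_m)^{-1/2},\qquad w_l=\frac{\lambda_l}{\lambda_l+\lambda_m}.$$

By (C2), $\sum w_l\le Cm$. Hence $E\|\Gamma\|_{\rm HS}^2\le3(\sum w_l)^2/n'\to0$. On the event $\|\Gamma\|\le1/4$,

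$$\tfrac34K-\tfrac14\lambda_m\preceq\hat K\preceq\tfrac54K+\tfrac14\lambda_m .$$

Thus $\hat\lambda_m\ge\lambda_m/2$ and $\hat\lambda_{m+1}\le3\lambda_m/2$. Consequently,

$$\|v\|_K^2\ge\tfrac15\lambda_m\|v\|^2\quad(v\in\hat S),\qquad\|v\|_K^2\le3\lambda_m\|v\|^2\quad(v\perp\hat S).\tag{A5}$$

Let $\xi_{il}=\lambda_l^{-1/2}\langle X_i,\phi_l\rangle$. Then

$$\|(K+\lambda_m)^{-1/2}(\hat K-K)\phi_j\|^2=\lambda_j\sum_lw_l\Big(\frac1{n'}\sum_i\xi_{ij}\xi_{il}-1_{\{l=j\}}\Big)^2 .$$

Apply the chi-square bound with $x=m$, first to $\sum_i\xi_{ij}^2$ and then, conditionally on $(\xi_{ij})_i$, to the terms with $l\ne j$. With probability at least $1-4me^{-m}$, the last display is at most $C\lambda_jm/\bar n$ for all $j\le m$.

Let $P^\perp$ be the projection on $\hat S^\perp$. We have $(\lambda_j-\hat K)P^\perp\phi_j=P^\perp(K-\hat K)\phi_j$, and (A5) gives $\|P^\perp(K+\lambda_m)^{1/2}\|\le2\lambda_m^{1/2}$. If $\lambda_j\ge3\lambda_m$, then $\lambda_j-\hat K\succeq\lambda_j/2$ on $\hat S^\perp$, so

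$$\|P^\perp\phi_j\|\le C\{\lambda_mm/(\lambda_j\bar n)\}^{1/2}\le Cj^{a/2}(m^{1-a}/\bar n)^{1/2}.$$

All remaining indices satisfy $j\ge cm$. Since $\sum_jj^{a/2-b}<\infty$, we obtain

$$\|P^\perp\alpha\|\le C(m^{1-a}/\bar n)^{1/2}+Cm^{1/2-b}\le C(m^{a+1}/N)^{1/2},$$

where the last step uses (5). The other claims follow from (A5). □

**Lemma 6.** *Let $\sigma\le4L^2$. Let $(x_i,\zeta_i)\in\mathbb R^q\times\mathbb R$, $i\le n'$, be independent and identically distributed and independent of the errors, with $Ee^{c|t^\top x_i|}\le C$ for all unit vectors $t$. Put*

$$Q(t)=\frac1{n'}\sum_i\exp\{-(\varepsilon_i+\zeta_i-\sigma t^\top x_i)^2/(2\sigma^2)\}.$$

*Suppose that $0<\tau\le1$, that $q\le n'\sigma^\kappa\tau^2$, and that on a compact set $\Theta\ni0$,*

$$EQ(0)-EQ(t)\ge\sigma^{1+\nu}\{c\,\ell(\|t\|)-C\tau^2\}.\tag{A6}$$

*Then there is a constant $y_0$ such that, for $y\ge y_0$, every maximizer $\hat t$ of $Q$ on $\Theta$ satisfies $\|\hat t\|\le y\tau$, except with probability $C\exp(-cqy^\nu)$.*

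**Proof.** Let $\xi$ be the difference between the values of one summand at $t$ and $t'$. The density of $\varepsilon/\sigma$ is at most $\sigma f(0)$. The function $e^{-v^2/2}$ and its derivative are integrable and bounded by one. Thus, for $j\ge2$,

$$E|\xi|^j\le C\sigma E\min\{1,|(t-t')^\top x_1|\}^j\le\sigma j!\,\{C\min(1,\|t-t'\|)\}^j .$$

Put $\Delta=Q-EQ$. Both $\sqrt{\sigma q/n'}$ and $q/n'$ are at most $C\sigma^{1+\nu}\tau$. For $z\ge1$, Bernstein's inequality therefore gives

$$P\{|\Delta(t)-\Delta(t')|>C\min(1,\|t-t'\|)\,\sigma^{1+\nu}\tau z\}\le2e^{-qz}.\tag{A7}$$

For $i\ge0$, the ball of radius $R$ has a net of mesh $2^{-i}\min(1,R)$ with at most $\{3\cdot2^i\max(1,R)\}^q$ points. Join $0$ to each point of the ball through these nets. Apply (A7) to the links at level $i$, with $C(i+1)z$ in place of $z$. A union bound shows that, for $z\ge\log(e+R)$,

$$P\Big\{\sup_{\|t\|\le R}|\Delta(t)-\Delta(0)|>C\min(1,R)\,\sigma^{1+\nu}\tau z\Big\}\le Ce^{-qz}.\tag{A8}$$

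For $y\ge1$, we have $\ell(y\tau)\ge\min(1,y\tau)\tau y^\nu$ and $\tau^2\le\min(1,y\tau)\tau$. If a maximizer satisfies $y\tau<\|\hat t\|\le2y\tau$, then (A6) implies

$$\Delta(\hat t)-\Delta(0)\ge\min(1,y\tau)\,\sigma^{1+\nu}\tau\,(cy^\nu-C).$$

Use (A8) with $R=2y\tau$ and $z=c'y^\nu$, where $c'$ is small and $y$ is large. Summing over $y,2y,4y,\dots$ proves the lemma. □

We now work on the event of Lemma 5. Until $A\ge1$ is fixed at the end, the constants do not depend on it. At every stage, $\sigma=\sigma_j\le4L^2$, and since $\kappa>1$,

$$n_j\sigma^\kappa\ge cAD,\qquad N\sigma^2\ge AD,\qquad n_j/k\ge c\delta^{1-\kappa},\qquad k,m\le2D.\tag{A9}$$

We show inductively that stage $j$ begins with $\|\hat\alpha-\alpha\|_K\le\sigma_j$. This holds for $j=J$ because $\|\alpha\|_K\le2L^2$. In each update, we condition on all previously used data. Note that, in Lemma 6,

$$EQ(t)=\sqrt{2\pi}\,\sigma\,Ef_\sigma(\zeta_1-\sigma t^\top x_1).$$

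*The update of $\beta$.* Condition also on the cell containing each $U_i$. By the binomial Chernoff bound, every cell has at least $cn_j/k$ observations, except with probability $ke^{-cn_j/k}$. The maximization splits into $k$ conditionally independent problems. Put $\tau^2=C_1k/(AD)$. By (A9), for a suitable $C_1\ge1$ and large $A$, this value meets the size conditions of Lemma 6 with $q=p\lceil r\rceil$.

On one cell, let $\beta^*$ be the Taylor polynomial of $\beta$ of degree $\lceil r\rceil-1$. It is admissible, and $\|\beta-\beta^*\|_\infty^2\le Ck^{-2r}\le C\sigma^2\tau^2$. Let $v\in[0,1]$ be the rescaled position of $U$ in the cell, and put $x=Z\otimes(1,v,\dots,v^{\lceil r\rceil-1})^\top$. Each candidate has fitted values $Z^\top\beta^*(U)+\sigma t^\top x$, with $\sigma\|t\|\le C$.

Put $\zeta^0=Z^\top(\beta-\beta^*)(U)$. The term $\langle\alpha-\hat\alpha,X\rangle$ is centered normal, is independent of $(Z,U)$, and has variance at most $\sigma^2$. Hence, for some $\sigma'\in[\sigma,\sqrt2\sigma]$,

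$$EQ(t)=\sqrt{2\pi}\,\sigma\,Ef_{\sigma'}(\zeta^0-\sigma t^\top x).$$

Lemma 1(ii) gives $f_{\sigma'}(0)-Ef_{\sigma'}(\zeta^0)\le C\sigma^\nu\tau^2$. By (C4), $E(t^\top x)^2\ge c\|t\|^2$ and $E(t^\top x)^4\le C\|t\|^4$. If $\|t\|\ge C_2\tau$ with $C_2$ large, the Paley–Zygmund and Markov inequalities show that $|\zeta^0-\sigma t^\top x|\ge c\sigma\|t\|$ with probability at least $c$. Unimodality and Lemma 1(ii) then give

$$f_{\sigma'}(0)-Ef_{\sigma'}(\zeta^0-\sigma t^\top x)\ge c\sigma^\nu\ell(\|t\|).$$

For $\|t\|<C_2\tau$, the left side is nonnegative and $\ell(\|t\|)\le C_2^2\tau^2$. This verifies (A6).

Lemma 6 yields $E\|\hat t\|^4\le C\tau^4$ in every cell, for the maximizer of largest norm. Apply Chebyshev's inequality to the average of $\|\hat t\|^2$ over the cells. With probability at least $1-C/k$,

$$\|\hat\beta-\beta\|^2\le C\sigma^2k/(AD).\tag{A10}$$

*The update of $\alpha$.* Put $\zeta^1=Z^\top(\beta-\hat\beta)(U)$ and $\Phi(v)=Ef_{\sqrt v}(\zeta^1)$. By (A10), $E(\zeta^1)^2\le C\sigma^2/A$. The heat equation gives $\Phi'(v)=\frac12Ef''_{\sqrt v}(\zeta^1)$. For large $A$, Lemma 1(ii) therefore yields $-\Phi'(v)\asymp v^{\nu/2-1}$ for bounded $v\ge\sigma^2$. Integrating, we obtain

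$$\Phi(\sigma^2)-\Phi(\sigma^2+u^2)\asymp\sigma^\nu\ell(u/\sigma)\quad\text{for bounded }u.\tag{A11}$$

By (C1), the normalized criterion at $\alpha'\in\mathcal A$ has mean $\sqrt{2\pi}\,\sigma\,\Phi(\sigma^2+\|\alpha'-\alpha\|_K^2)$. Note that $\alpha^*\in\mathcal A$. Let $\sigma t$ be the coordinate vector of $\alpha'-\alpha^*$ in a basis of $\hat S$ that is orthonormal for $\|\cdot\|_K$. The corresponding covariate $x$ is standard normal in $\mathbb R^m$.

Now take $\tau^2=C_1m/(AD)$, enlarging $C_1$ if necessary. Lemma 5 and (A9) give $\|\alpha^*-\alpha\|_K\le C\sigma\tau$, and hence $\|\alpha'-\alpha\|_K\ge\sigma(\|t\|-C\tau)$. Thus (A11) implies (A6). By Lemma 6 with $q=m$, with probability at least $1-Ce^{-cm}$,

$$\|\hat\alpha-\alpha^*\|_K^2+\|\hat\alpha-\alpha\|_K^2\le C\sigma^2m/(AD).\tag{A12}$$

Fix $A$ large enough for the preceding requirements and for the right side of (A12) to be at most $\sigma^2/4$. This closes the induction.

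There are $O(\log n)$ stages, while $k$, $m$ and $n_j/k$ are at least positive powers of $n$. The total failure probability therefore tends to zero uniformly. At the last stage, $\sigma_0^2/(AD)=A/N$. Hence (A10), (A12) and Lemma 5 give

$$\|\hat\beta-\beta\|^2\le Ck/N,\qquad\|\hat\alpha-\alpha\|^2\le Cm^{a+1}/N .$$

This proves Theorem 2. □

### A.4 Proofs of the corollaries

**Proof of Corollary 1.** For $\bar n=n$, we have $\delta_i=n^{-1/(\kappa+d_i)}$, where $d_i$ is the $i$th entry of the maximum in (3). This gives (3) and (4).

Under the additional assumption, $d_3>\max(d_1,d_2)$. Thus $N_\infty/N$ is a positive power of $n$, which proves the comparison with known $K$. By (A1),

$$(N/n)^{1/(2a)}=D=n^{(2-\kappa)/(2a\kappa+2-\kappa)}>N^{1/s}.$$

Hence $\rho_\alpha\asymp D^{1-a}/n$, as stated. In this case, the proof of Theorem 1 uses only family (R) on the halves of $X$, so all its slopes lie in $\operatorname{span}(\phi_1,\phi_2)$. □

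**Proof of Corollary 2.** Put $n^*=N_\infty^{(2b-a)/s}$. If $\bar n\ge n^*$, then $(N_\infty/\bar n)^{1/(2a)}\le N_\infty^{1/s}$. Applying (A1) at $\max(\delta_1,\delta_2)$ gives $\delta_3\le\max(\delta_1,\delta_2)$. Hence $N=N_\infty$, and the second term of $\rho_\alpha$ does not exceed the first. Changing $\bar n$ by a constant factor changes the rates only by constant factors, which proves sufficiency.

Conversely, $N\le N_\infty$ always holds. Therefore

$$\rho_\alpha\ge N_\infty^{-\frac{a-1}{2a}}\,\bar n^{-\frac{a+1}{2a}}=N_\infty^{-\frac{2b-1}s}\,(n^*/\bar n)^{\frac{a+1}{2a}} .$$

By Theorem 1, the rate for known $K$ cannot be attained if $n^*/\bar n$ is unbounded. □
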